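\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reps}{\mathit{reps}}
\newcommand{\children}{\mathit{children}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\layer}{\mathit{layer}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\Wff}{W_{\mathrm{ff}}}
\newcommand{\Wlat}{W_{\mathrm{lat}}}

\begin{document}

\title{Synapses versus Time in Fault-Tolerant Recognition\\ of Hierarchical Concepts by Excitatory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lynch showed how spiking networks can recognize hierarchical concepts from partial information, despite random neuron failures and with no false recognitions. If each concept has $k$ children and $m$ representative neurons, her networks use $\Theta(km^2)$ synapses per concept to obtain error probability $e^{-\Theta(m)}$. We determine the optimal number of synapses, up to constant factors, for every recognition time. As in her constructions, weights are nonnegative and the network starts silent. We fix the failure probability and positive support thresholds satisfying her gap condition, take $k$ and $m$ sufficiently large, and allow auxiliary neurons.

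Suppose that the first level of concepts must be recognized in $T\le\ln k$ steps, and each further level in one more step. The optimum is $\Theta(k+mTk^{1/T})$ for feed-forward networks, and
\[
\Theta\bigl(k+m\ln k+mk^{1/T}\min\{T,(\ln k)/T\}\bigr)
\]
for networks with lateral edges. With more time, both are $\Theta(k+m\ln k)$. Thus lateral edges save more than a constant factor only when $\sqrt{\ln k}\ll T\ll\ln k$, and the largest possible saving is a factor $\Theta(\ln k/(\ln\ln k)^2)$.
\end{abstract}

\section{Introduction}

We study how many connections a Spiking Neural Network needs in order to recognize structured concepts when its neurons are unreliable. Representing a concept by many neurons protects it against failures. But these neurons must be connected to one another, and the connections can easily cost more than the neurons.

Lynch and Mallmann-Trenn~\cite{LM21,LM23} introduced a model of concept hierarchies in which each concept has $k$ children, and should be recognized when enough of its children are. They used one reliable neuron per concept. Lynch~\cite{L24} gave each concept $m$ representative neurons, or $\reps$, and let every neuron fail independently at the start. Her recognition problem is asymmetric. If a concept is well supported by the input, most of its $\reps$ must fire with high probability. If it is poorly supported, none of them may fire, whichever neurons have failed.

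Three networks for this problem appear in~\cite{L24}. The first joins all $\reps$ of children to all $\reps$ of their parent, and so has $km^2$ \emph{synapses} (edges of nonzero weight) per concept. The second keeps a fraction $a$ of these. The third replaces some forward edges by lateral edges within a layer, and still has at least $akm^2$ synapses per concept. The error bounds proved there are exponentially small in $m$ only when $a=\Omega(1)$. The later papers~\cite{L24b,L24c} simplify and generalize the analysis, using wiring of the same kind. This leaves two questions. How low can the connectivity be? And how much do lateral edges really save?

In this paper, we answer both questions up to constant factors. We fix the failure probability and the support thresholds, subject to the gap condition of~\cite{L24}, and ask for error probability $e^{-\Theta(m)}$, with $k$ and $m$ sufficiently large. The answers depend on the \emph{latency} $T$: a level $\ell$ concept must be recognized by time $T+\ell-1$. Theorem~\ref{thm:main} shows that the least number of synapses per concept has the following order.
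\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Latency & Feed-forward & With lateral edges\\ \hline
$1\le T\le\sqrt{\ln k}$ & $k+mTk^{1/T}$ & $k+mTk^{1/T}$\\
$\sqrt{\ln k}\le T\le\ln k$ & $k+mTk^{1/T}$ & $k+m\ln k+m\frac{\ln k}{T}k^{1/T}$\\
$\ln k\le T\le\infty$ & $k+m\ln k$ & $k+m\ln k$
\end{tabular}
\end{center}
For example, when $m=k$, the $k^3$ synapses per concept of~\cite{L24} can be reduced to $O(k^2)$ with no delay, to $O(k^{3/2})$ with one extra step in total, and to $O(k\ln k)$ with $\ln k$ extra steps. None of these bounds can be improved.

For $T\ge2$, our networks use \emph{helper} neurons, which represent no concept. These fit into the unused part of the layers of~\cite{L24}. Helpers are necessary: with only child-to-parent and peer-to-peer edges between $\reps$, we show that $\Omega(km)$ synapses per concept are needed at any latency. Our networks use weights in $[0,1]$, as the model permits, rather than only $0$ and $1$. Their wiring is found by the probabilistic method, and the constants are large.

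The lower bounds have small explicit constants and do not need the gap condition. They assume nonnegative weights and a silent initial state. The bounds for lateral edges hold for arbitrary digraphs, so feedback edges and helpers shared among concepts give no further saving.

All of the time-dependent lower bounds come from one argument. We label a neuron with the least number of children that can make it fire. On the way from the inputs to the $\reps$, this label must grow from $1$ to $\Omega(k)$, and a neuron can multiply it by at most its in-degree. We compare the labels to a barrier that rises with time. The neurons that can overtake the barrier must be numerous, since otherwise they could all fail. Averaging over the position of the barrier then counts synapses. In a feed-forward network, a neuron has only one time at which it can overtake the barrier, whereas with lateral edges it may have many. Our construction with lateral edges exploits exactly this difference. It uses a fast route that is too narrow to be reliable, together with slower detours around the damaged parts.

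\paragraph{Related work:}
Replacing a wire by a bundle and repeatedly restoring its value is due to von Neumann~\cite{vN56}. Sparse restoring graphs were used by Pippenger~\cite{P85}, and the links of Section~\ref{sec:links} are standard random samplers~\cite{G97}. In particular, our $O(km)$ bound for $T=1$ is a routine use of these tools. Our labels resemble those in Alekseev's lower bound for comparator networks that perform selection; see~\cite[Section 5.3.4]{K98}. Our treatment of shared helpers is in the spirit of the direct-sum theorem of Galbiati and Fischer for monotone circuits~\cite{GF81}. Averaging over a random cut is a standard technique, and the behavior of cuts for paths of bounded length is studied in~\cite{LNP78,B10}. Lower bounds for noisy circuits, such as~\cite{GG94,R98}, concern exact computation with two-sided errors, and do not give the bounds here. We know of no earlier tradeoff between synapses and time for the problem of~\cite{L24}.

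\paragraph{Roadmap:}
Sections~\ref{sec:concepts} and~\ref{sec:networks} recall the models. Section~\ref{sec:problem} defines the problem and states the tradeoff. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:links} develops sparse links, which we use to build feed-forward networks in Section~\ref{sec:ff} and networks with lateral edges in Section~\ref{sec:lat}. Section~\ref{sec:combine} combines the bounds, and Section~\ref{sec:conclusions} concludes.

\section{Concept Model}
\label{sec:concepts}

We use the hierarchies of~\cite{LM21,L24}. A \emph{concept hierarchy} $\mathcal C$ is a forest with levels $C_0,\dots,C_{\lmax}$, where $\lmax\ge1$. The top level consists of $k\ge2$ roots. Each concept $c\in C_\ell$ with $\ell\ge1$ has a set $\children(c)$ of $k$ concepts, and these sets partition $C_{\ell-1}$. The level $0$ concepts come from a universe of size $n\ge|C_0|=k|C_1|$.

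\begin{definition}[\textbf{Supported}]
Let $B\subseteq C_0$ and $r\in[0,1]$. A level $0$ concept belongs to $\supp_r(B)$ exactly when it belongs to $B$. A concept at a higher level belongs to $\supp_r(B)$ exactly when at least $rk$ of its children do.
\end{definition}

\section{Layered Network Model}
\label{sec:networks}

\subsection{Network structure}

A network has layers numbered $0,1,2,\dots$, finitely many in all, each with $nm$ neurons. Layer $0$ consists of the \emph{input neurons}, which have no incoming edges. Each level $0$ concept $c$ has its own set $\reps(c)$ of $m$ input neurons. In a \emph{feed-forward network}, every edge goes from a layer to the next one. A \emph{network with lateral edges} may also have edges within each layer above $0$.

Edges have fixed weights in $[0,1]$, and there is a firing threshold $\tau>0$. A \emph{synapse} is an edge of positive weight. We write $\deg(v)$ for the number of synapses entering $v$. The \emph{cost} of a network is its total number of synapses divided by $|C_1|$. The number of concepts above level $0$ lies between $|C_1|$ and $2|C_1|$, so the cost measures synapses per concept.

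\subsection{Network operation}

Before time $0$, each neuron \emph{fails} independently with probability $q\in(0,1)$. Otherwise it \emph{survives}; we write $p=1-q$. A set $B\subseteq C_0$ is then presented at all times $0,1,2,\dots$.

An input neuron is \emph{driven} at all times if it represents a member of $B$, and otherwise is never driven. A non-input neuron is not driven at time $0$. It is driven at time $i\ge1$ if its \emph{potential}, the total weight of its edges from neurons that fire at time $i-1$, is at least $\tau$. A neuron \emph{fires} exactly when it is driven and survives.

\begin{lemma}
\label{lem:mono}
The sets of neurons that are driven and that fire at time $i$ are nondecreasing in $i$, in $B$, and in the set of survivors. In a feed-forward network, a neuron $v$ is silent before time $\layer(v)$, and its state is constant from that time on.
\end{lemma}

\begin{proof}
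Weights are nonnegative, so the update rule is monotone in the previous firing set, in $B$, and in the survivors. Every neuron that fires at time $0$ also fires at time $1$. The first claim follows by induction on time. The second follows by induction on layers, using $\tau>0$.
\end{proof}

\section{Problem Definitions}
\label{sec:problem}

\subsection{Recognition with a given latency}

The problem has support thresholds $0<r_1\le r_2\le1$, an approximation parameter $\epsilon\in[0,1)$, and an error probability $\delta\in(0,1)$. The following is the problem of~\cite{L24}, with the time made explicit.

\begin{definition}[\textbf{Recognition}]
\label{def:recog}
Let $T$ be a positive integer. A network \emph{$(r_1,r_2)$-recognizes $\mathcal C$ with latency $T$ and error $\delta$} if every concept $c$, at every level $\ell$, has a set $\reps(c)$ of $m$ neurons with the following properties.
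\begin{enumerate}
\item \emph{Firing:} With probability at least $1-\delta$ over the failures, for every $B$ with $c\in\supp_{r_2}(B)$, at least $(1-\epsilon)m$ neurons of $\reps(c)$ fire at all times $\ge T+\ell-1$.
\item \emph{Non-firing:} For every set of failures and every $B$ with $c\notin\supp_{r_1}(B)$, no neuron of $\reps(c)$ ever fires.
\end{enumerate}
For $T=\infty$, firing is required only from some time on.
\end{definition}

For feed-forward networks, \cite{L24} presents $B$ at time $0$ and observes each neuron $v$ at time $\layer(v)$. The state of $v$ at that time depends only on the inputs at time $0$. So, by Lemma~\ref{lem:mono}, the two conventions agree.

\subsection{The tradeoff}

\begin{definition}[\textbf{Standard parameters}]
\label{def:standard}
Fix constants $p,\zeta\in(0,1)$ and $r_1,r_2\in(0,1]$ with $r_1\le r_2p(1-\zeta)$. Set
\[
\epsilon=1-p(1-\zeta),\qquad \delta_0=\exp(-mp\zeta^2/2).
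\]
Assume that $k$ and $m$ are sufficiently large. The meaning of ``sufficiently large'', and all constants in asymptotic notation, depend only on $p,\zeta,r_1,r_2$.
\end{definition}

The gap condition and the value of $\epsilon$ are those of the fully connected network in~\cite[Theorem 5.1]{L24}. The error bound proved there at level $\ell$ is $\frac{k^{\ell+1}-1}{k-1}\delta_0$. Our networks achieve $\delta_0$ at every level.

Let $\Wff(T)$ be the least cost of a feed-forward network that $(r_1,r_2)$-recognizes $\mathcal C$ with latency $T$ and error $\delta_0$. Define $\Wlat(T)$ in the same way for networks with lateral edges.

\begin{theorem}
\label{thm:main}
Assume standard parameters. For every $\lmax\ge1$ and every integer $T$ with $1\le T\le\ln k$,
\begin{align*}
\Wff(T)&=\Theta\bigl(k+mTk^{1/T}\bigr),\\
\Wlat(T)&=\Theta\Bigl(k+m\ln k+mk^{1/T}\min\Bigl\{T,\frac{\ln k}{T}\Bigr\}\Bigr).
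\end{align*}
For $T>\ln k$, including $T=\infty$, both quantities are $\Theta(k+m\ln k)$.
\end{theorem}

\section{Lower Bounds on Connectivity}
\label{sec:lower}

\subsection{Parameters}

This section does not assume standard parameters. We use:
\begin{itemize}
\item $t=\lceil r_1k\rceil$, the least number of children on which a rep is permitted to fire.
\item $f=\ln(1/\delta)/\ln(1/q)$. Any fixed set of fewer than $f$ neurons fails entirely with probability greater than $\delta$.
\end{itemize}

\subsection{The main theorem}

\begin{theorem}
\label{thm:lower}
Assume that $t\ge2$, and that a network of cost $W$ $(r_1,r_2)$-recognizes $\mathcal C$ with latency $T\le\infty$ and error $\delta$. Then:
\begin{enumerate}
\item $W\ge\max\{t,\ (1-\epsilon)m,\ e f\ln t\}$.
\item If $T<\ln t$, then $W\ge f\,t^{1/T}\min\{T,\ (\ln t)/T-1\}$.
\item If the network is feed-forward and $T\le\ln t$, then $W\ge f\,T\,t^{1/T}$.
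\item Suppose that, for each $c\in C_1$, every synapse into $\reps(c)$ comes from an input neuron or from $\reps(c)$. Then $W\ge ft$.
\end{enumerate}
\end{theorem}

The proof does not use the sizes of the layers. Parts 1, 2 and 4 do not use layers at all, and hold for any finite digraph in which the input neurons have no incoming edges. Part 4 covers all three architectures of~\cite{L24}.

\subsection{Evidence lemmas}

Fix $c\in C_1$, and let $O_c=C_0\setminus\children(c)$. Let $A_c$ be the set of neurons that eventually fire when $\children(c)$ is presented and nothing fails. By Lemma~\ref{lem:mono}, only neurons of $A_c$ fire on this input when there are failures.

For $v\in A_c$, define its \emph{evidence} $\sigma_c(v)$ to be the least size of a set $X\subseteq\children(c)$ such that $v$ eventually fires when $O_c\cup X$ is presented and nothing fails. Thus all inputs belonging to other concepts are supplied for free. Input neurons in $A_c$ have evidence $1$. By the non-firing requirement,
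\begin{equation}
\label{eq:reps}
\sigma_c(v)\ge t\qquad\text{for all }v\in\reps(c)\cap A_c.
\end{equation}
Let
\[
P_c=\{v\in A_c:\sigma_c(v)\ge2\},\qquad W_c=\sum_{v\in P_c}\deg(v).
\]
The set $P_c$ contains no input neuron. The first lemma lets us count synapses for each concept separately.

\begin{lemma}
\label{lem:private}
The sets $P_c$, for $c\in C_1$, are disjoint. Hence $W\ge\min_{c\in C_1}W_c$.
\end{lemma}

\begin{proof}
Suppose that $v\in A_c\cap A_{c'}$ with $c'\ne c$. Since $\children(c')\subseteq O_c$, Lemma~\ref{lem:mono} shows that $v$ fires on $O_c$ when nothing fails. So $\sigma_c(v)=0$ and $v\notin P_c$.
\end{proof}

From now on we write $\sigma$ for $\sigma_c$, and take $\ln0=-\infty$.

\begin{lemma}
\label{lem:step}
Present $\children(c)$, with any set of failures. If a non-input neuron $v$ fires at time $i$, then some neuron $u$ with a synapse to $v$ fires at time $i-1$ and satisfies $\sigma(v)\le\deg(v)\,\sigma(u)$.
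\end{lemma}

\begin{proof}
Let $U$ be the set of neurons that have a synapse to $v$ and fire at time $i-1$. Then $U\subseteq A_c$, and the total weight from $U$ to $v$ is at least $\tau$. In particular, $U$ is nonempty. For each $u\in U$, choose a set $X_u$ attaining $\sigma(u)$.

Now present $O_c\cup\bigcup_{u\in U}X_u$ without failures. By Lemma~\ref{lem:mono}, every $u\in U$ fires from some time on. Eventually they all fire together, and then $v$ fires. Therefore
\[
\sigma(v)\le\sum_{u\in U}\sigma(u)\le\deg(v)\max_{u\in U}\sigma(u).\qedhere
\]
\end{proof}

Next we introduce a barrier whose height at time $i$ is $z+si$, where $z,s\ge0$. We say that $v\in P_c$ \emph{can cross at time $i\ge1$} if
\begin{equation}
\label{eq:cross}
z+si<\ln\sigma(v)\le z+s(i-1)+\ln\deg(v).
\end{equation}
This condition does not depend on the failures. Let $F(z,s)$ be the set of $v\in P_c$ that can cross at some time. For a feed-forward network, let $F'(z,s)$ be the set of $v\in P_c$ that can cross at time $\layer(v)$.

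\begin{lemma}
\label{lem:barrier}
Suppose that $z+sT<\ln t$. (For $T=\infty$, this means $s=0$ and $z<\ln t$.) Then $|F(z,s)|\ge f$. If the network is feed-forward, then also $|F'(z,s)|\ge f$.
\end{lemma}

\begin{proof}
Present $\children(c)$, and consider any set of failures for which some rep of $c$ fires by time $T$. By~\eqref{eq:reps}, there is then a time $i$ and a neuron $v$ firing at time $i$ with $\ln\sigma(v)>z+si$. Choose such a pair with $i$ least.

Since $\sigma(v)>1$, we have $v\in P_c$, and so $i\ge1$. Let $u$ be given by Lemma~\ref{lem:step}. The choice of $i$ implies $\ln\sigma(u)\le z+s(i-1)$, which gives~\eqref{eq:cross}. Thus $v$ is a surviving member of $F(z,s)$. Since the barrier is nondecreasing, the choice of $i$ also implies that $v$ did not fire earlier. In a feed-forward network this means $i=\layer(v)$, so $v\in F'(z,s)$.

Let $F$ be either of the two sets. We have shown that, if all of $F$ fails, then no rep of $c$ fires by time $T$. But $c\in\supp_{r_2}(\children(c))$ and $\epsilon<1$. The firing requirement therefore gives $q^{|F|}\le\delta$, that is, $|F|\ge f$.
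\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $c\in C_1$. By Lemma~\ref{lem:private}, a bound on $W_c$ that holds for every $c$ is also a bound on $W$.

For a given $s$ and $v\in P_c$, condition~\eqref{eq:cross} says that $z+si$ lies in the possibly empty interval
\[
I_v=\bigl[\ln\sigma(v)-\ln\deg(v)+s,\ \ln\sigma(v)\bigr).
\]
The inequality $\ln x\le x/e$, with $x=\deg(v)e^{-s}$, bounds the length of $I_v$ by $\deg(v)e^{-s-1}$. Hence
\begin{equation}
\label{eq:length}
\sum_{v\in P_c}|I_v|\le e^{-s-1}W_c.
\end{equation}

\emph{Part 1.} Take $s=0$. Then $v\in F(z,0)$ exactly when $z\in I_v$. Integrating the bound of Lemma~\ref{lem:barrier} over $z\in[0,\ln t)$ and using~\eqref{eq:length} gives $f\ln t\le W_c/e$.

Since $\delta<1$, at least $(1-\epsilon)m$ $\reps$ of $c$ lie in $A_c$. They lie in $P_c$ by~\eqref{eq:reps}, and each has an incoming synapse. So $W_c\ge(1-\epsilon)m$.

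Finally, let $X$ be the set of children of $c$ that have a rep with an outgoing synapse. Non-input neurons behave identically on $X$ and on $\children(c)$. So some rep of $c$ fires on $X$ when nothing fails, which forces $|X|\ge t$. The synapses leaving the $\reps$ of these children are different for different $c$. Hence $W\ge t$.

\emph{Part 2.} Take $s=(\ln t)/T-1>0$ and $\lambda=\min\{T,s\}$. Lemma~\ref{lem:barrier} applies to every $z\in[0,\lambda)$. The intervals $[si,si+\lambda)$, for $i\ge1$, are disjoint. So the set of $z\in[0,\lambda)$ with $v\in F(z,s)$ has measure at most
\[
\sum_{i\ge1}\bigl|I_v\cap[si,si+\lambda)\bigr|\le|I_v|.
\]
Integrating over $z$ gives $f\lambda\le e^{-s-1}W_c=t^{-1/T}W_c$.

\emph{Part 3.} Take $s=(\ln t)/T-1\ge0$. Lemma~\ref{lem:barrier} applies to every $z\in[0,T)$. We have $v\in F'(z,s)$ only when $z$ lies in the single interval $I_v-s\cdot\layer(v)$. Integrating over $z$ gives $fT\le t^{-1/T}W_c$.

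\emph{Part 4.} Let $F$ be the set of $v\in\reps(c)\cap P_c$ with $\deg(v)\ge t$. Present $\children(c)$ with any failures, and suppose that $v$ is one of the first $\reps$ of $c$ to fire. The neuron $u$ of Lemma~\ref{lem:step} must be an input neuron, so $t\le\sigma(v)\le\deg(v)$ and $v\in F$. Thus no rep of $c$ fires if all of $F$ fails. As before, $|F|\ge f$, and so $W_c\ge ft$.
\end{proof}

\section{Sparse Links}
\label{sec:links}

We now turn to the constructions, and assume standard parameters. This section gives three ways of connecting one set of neurons to another. We choose the wiring at random only to show that suitable wiring exists. Once chosen, it is fixed.

\subsection{Parameters}

Let $\varphi(x)=x+(1-x)\ln(1-x)$ be the Chernoff exponent from Appendix~\ref{app:prob}. We fix:
\begin{itemize}
\item $\zeta'\in(0,\zeta)$ with $\varphi(\zeta')>\zeta^2/2$. This exists because $\varphi(\zeta)>\zeta^2/2$.
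\item $\eta>0$ with $3\eta\le p(\zeta-\zeta')$ and $7\eta\le r_2p\zeta$. It follows that
\begin{equation}
\label{eq:eta}
r_1+7\eta\le r_2p\qquad\text{and}\qquad\eta\le p/4.
\end{equation}
\item $\alpha_0=4^{-12/p}$.
\end{itemize}

A \emph{link} from a set $U$ to a set $V$ gives each $v\in V$ a list of $D$ neurons of $U$, possibly with repetitions. Each occurrence of $u$ in the list adds $1/(\theta D)$ to the weight of the edge $(u,v)$. Here $D$ and $\theta\ge\eta$ depend on the link. Thus $v$ receives potential at least $1$ from the link exactly when at least a $\theta$ fraction of its list fires.

We describe our networks with $\tau=1$. No edge belongs to two links, so all weights are at most $1/\eta$. Multiplying the weights and $\tau$ by $\eta$ puts the weights in $[0,1]$ and changes no execution.

\subsection{Wiring lemmas}

\begin{lemma}
\label{lem:random}
Suppose that the members of a nonempty set $V$ draw lists independently from a common distribution. Consider at most $Q$ properties of lists, each having probability at most $\pi$. If $0<\beta\le1$ and
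\[
\ln\frac1\pi\ge\ln\frac e\beta+\frac{\ln(3Q)}{\beta|V|},
\]
then, with probability at least $2/3$, each property holds for fewer than $\beta|V|$ members of $V$.
\end{lemma}

\begin{proof}
Let $b=\lceil\beta|V|\rceil$. A given property holds for $b$ or more members with probability at most $\binom{|V|}{b}\pi^b\le(e\pi/\beta)^b\le1/(3Q)$. Take a union bound.
\end{proof}

\begin{lemma}
\label{lem:entry}
Let $U$ be partitioned into $k$ groups of equal size, and let $V$ be nonempty.
\begin{enumerate}
\item \emph{(Direct link.)} If $|U|=km$ and $|V|=m$, there is a link with $O(km)$ synapses such that, whenever the firing neurons of $U$ lie in fewer than $r_1k$ groups, no neuron of $V$ receives potential $\ge1$.
\item \emph{(Entry link with parameter $\alpha$.)} For $0<\alpha\le1$, there is a link with $O(|U|+k/\alpha+|V|\ln(e/\alpha))$ synapses such that, whenever the firing neurons of $U$ lie in fewer than $r_1k$ groups, fewer than $\alpha|V|$ neurons of $V$ receive potential $\ge1$.
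\end{enumerate}
Both links can be chosen so that, in addition, whenever at least $(r_1+2\eta)|U|$ neurons of $U$ fire, fewer than $\eta|V|$ neurons of $V$ receive potential $<1$.
\end{lemma}

\begin{proof}
Take $\theta=r_1+\eta$. For a direct link, let $D$ be a multiple of $k$, and draw $D/k$ entries of each list uniformly from each group. For an entry link, draw all $D$ entries uniformly from $U$. All draws are independent.

Consider a set $Y\subseteq U$ with $|Y|\ge(r_1+2\eta)|U|$. In both cases the expected fraction of a list lying in $Y$ is $|Y|/|U|$. By Hoeffding's inequality, the fraction is below $\theta$ with probability at most $\pi=e^{-2\eta^2D}$. Apply Lemma~\ref{lem:random} with $Q=2^{|U|}$ and $\beta=\eta$. The additional property holds with probability at least $2/3$, once $D$ is a sufficiently large multiple of $1+|U|/|V|$.

For a direct link, we can therefore take $D=O(k)$. The property in Part 1 always holds, because fewer than $r_1k$ groups account for less than an $r_1$ fraction of every list.

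For an entry link, fix a set of fewer than $r_1k$ groups. The fraction of a list lying in these groups reaches $\theta$ with probability at most $\pi$. Apply Lemma~\ref{lem:random} with $Q=2^k$ and $\beta=\alpha$. The property in Part 2 holds with probability at least $2/3$, once $D$ is a sufficiently large multiple of $\ln(e/\alpha)+k/(\alpha|V|)$. With the larger of the two values of $D$, both properties hold with positive probability. The link has at most $D|V|$ synapses.
\end{proof}

The third kind of link passes on a strong signal and reduces a weak one.

\begin{lemma}[\textbf{Filter with parameter $\alpha$ and ratio $R$}]
\label{lem:filter}
Let $U,V$ be nonempty, $0<\alpha\le\alpha_0$, and $R\ge1$. There is a link from $U$ to $V$ with $O(R|U|+|V|\ln(eR))$ synapses such that:
\begin{enumerate}
\item Whenever at least $p|U|/2$ neurons of $U$ fire, fewer than $\eta|V|$ neurons of $V$ receive potential $<1$ from the link.
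\item Whenever at most $\alpha|U|$ neurons of $U$ fire, fewer than $\alpha|V|/(3R)$ neurons of $V$ receive potential $\ge1/3$ from the link.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\theta=p/4$ and draw all entries independently and uniformly from $U$. It suffices to obtain each part with probability at least $2/3$.

For Part 1, use Hoeffding's inequality and Lemma~\ref{lem:random}, with $\pi=e^{-p^2D/8}$, $Q=2^{|U|}$ and $\beta=\eta$. This requires $D$ to be a sufficiently large multiple of $1+|U|/|V|$.

Part 2 is trivial if $\alpha|U|<1$, so assume otherwise. The number of sets $Y\subseteq U$ with $|Y|\le\alpha|U|$ is at most $Q=(e/\alpha)^{\alpha|U|}$, and $Q\ge3$. For such a set to supply potential $1/3$, it must contain at least $pD/12$ entries of the list. This has probability at most
\[
2^D\alpha^{pD/12}\le\alpha^{pD/24},
\]
because $\alpha\le\alpha_0$. With $\beta=\alpha/(3R)$, the hypothesis of Lemma~\ref{lem:random} follows from
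\[
\frac{pD}{24}\ln\frac1\alpha\ \ge\ \ln\frac{3eR}{\alpha}+\frac{6R|U|}{|V|}\ln\frac e\alpha .
\]
Since $\ln(1/\alpha)\ge1$, this holds when $D$ is a sufficiently large multiple of $\ln(eR)+R|U|/|V|$, with a constant independent of $\alpha$. Such a $D$ also serves for Part 1.
\end{proof}

\section{Recognition in Sparse Feed-Forward Networks}
\label{sec:ff}

Only an $O(1/k)$ fraction of the concepts above level $0$ lie above level $1$, so we can afford direct links for them. We spend all of the extra time at level $1$. There we split the $\reps$ of a concept into blocks of size at most $k$, and serve each block with its own module.

\subsection{Parameters}

We use:
\begin{itemize}
\item The constants $K=2/\eta$ and $J=\lceil(K+3)/(2\eta^2)\rceil$.
\item $g=\lceil m/k\rceil$, the number of modules per level $1$ concept.
\item $w=\lceil m/g\rceil$, the maximum size of a block.
\item $h=\lceil(64K/p)(w+\ln^2k)\rceil$, the width of a module.
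\end{itemize}
For sufficiently large $k$ and $m$, we have
\begin{equation}
\label{eq:params}
w\le k,\qquad m\le gw\le2m,\qquad gk\le m+k,\qquad gJ\le m,\qquad w\le h=O(k).
\end{equation}

\subsection{The representation of concept hierarchy $\mathcal C$}
\label{sec:rep}

Let $1\le T\le\ln k$. Every concept at a level $\ell\ge1$ receives its own $m$ $\reps$ in layer $T+\ell-1$. If $c$ has level at least $2$, we join the $\reps$ of its children to $\reps(c)$ by a direct link, with one group for each child. If $T=1$, we do the same at level $1$.

If $T\ge2$ and $c\in C_1$, we partition $\reps(c)$ into $g$ nonempty blocks of size at most $w$. To each block $Z$ we assign a \emph{source} $U$, consisting of a group of $J$ $\reps$ from each child of $c$. By~\eqref{eq:params}, the sources can be chosen disjoint. We connect $U$ to $Z$ by a module.

\begin{definition}[\textbf{Module}]
\label{def:module}
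A \emph{module} from $U$ to $Z$ has disjoint nonempty sets of helper neurons, called \emph{bundles}, which no other module uses. Each bundle, and also $Z$, has a \emph{tolerance} in $(0,\alpha_0]$. We require:
\begin{enumerate}
\item There is one entry link, from $U$ to a bundle with no other incoming link. Its parameter is the tolerance of that bundle.
\item Every other link goes from a bundle to another bundle or to $Z$. If the tolerances at its tail and head are $\alpha$ and $\alpha'$, then $\alpha'\le\alpha$, and the link is a filter with parameter $\alpha$ and ratio $\alpha/\alpha'$.
\item Each bundle, and also $Z$, has at most three incoming links.
\item The tolerance of $Z$ is at most $1/w$.
\end{enumerate}
\end{definition}

In this section we use the \emph{chain module}. Put $R=k^{1/T}$ and $\alpha=\min\{\alpha_0,k/(Rh)\}$. For $1\le j\le T-1$, take a bundle $V_j$ of $h$ neurons in layer $j$, and let $V_T=Z$. The links form the path
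\[
U\to V_1\to V_2\to\dots\to V_T,
\]
and $V_j$ has tolerance $\alpha/R^{j-1}$. The tolerance of $Z$ is at most $k/(R^Th)=1/h\le1/w$, as required.

\subsection{The main theorem}

\begin{theorem}
\label{thm:ff}
Assume standard parameters and $1\le T\le\ln k$. The feed-forward network of Section~\ref{sec:rep} fits into layers of size $nm$, and $(r_1,r_2)$-recognizes $\mathcal C$ with latency $T$ and error $\delta_0$. Its cost is $O(k+mTk^{1/T})$.
\end{theorem}

The theorem follows from Lemmas~\ref{lem:firing}, \ref{lem:nonfiring} and~\ref{lem:count} below.

\subsection{Survival lemmas}

Consider $k$ disjoint groups of $j$ neurons each. We call them \emph{balanced} if, for every set $X$ of groups, at least $pj|X|-\eta jk$ neurons in the groups of $X$ survive.

\begin{lemma}
\label{lem:balanced}
The groups fail to be balanced with probability at most $2^ke^{-2\eta^2jk}$. For a source, this is at most $e^{-Kw}/4$.
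\end{lemma}

\begin{proof}
Each set $X$ involves at most $jk$ neurons. Apply Hoeffding's inequality and a union bound over $X$. For $j=J$, the bound is at most $(2e^{-3})^ke^{-Kk}\le e^{-Kw}/4$.
\end{proof}

We call a bundle $V$ \emph{healthy} if at least $3p|V|/4$ of its neurons survive.

\begin{lemma}
\label{lem:healthy}
Let $0<y\le\ln k$ be real. Consider at most $k$ disjoint bundles, each of size at least $h/y$. The probability that at least $y$ of them are unhealthy is at most $e^{-Kw}/4$.
\end{lemma}

\begin{proof}
By the Chernoff bound, each bundle is unhealthy with probability at most $e^{-ph/(32y)}$, and these events are independent. Since $ph/64\ge\ln^2k\ge y\ln k$, we have $k\le e^{ph/(64y)}$. So the probability in question is at most
\[
\bigl(ke^{-ph/(32y)}\bigr)^{\lceil y\rceil}\le e^{-ph/64}\le e^{-Kw}e^{-K\ln^2k}\le e^{-Kw}/4.\qedhere
\]
\end{proof}

We say that a module \emph{works} if its source is balanced and it contains a path of at most $T$ links from $U$ to $Z$ on which all bundles are healthy. This event depends only on failures in the source and bundles of the module. In particular, different modules work independently.

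\begin{lemma}
\label{lem:chainworks}
A chain module works with probability at least $1-e^{-Kw}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:balanced} to the source, and Lemma~\ref{lem:healthy} with $y=1$ to the bundles.
\end{proof}

\subsection{Proof of guaranteed firing}

We state the next three lemmas for arbitrary modules, so that we can use them again in Section~\ref{sec:lat}. They do not depend on how the neurons are assigned to layers.

\begin{lemma}
\label{lem:modulefires}
Suppose that a module for $c\in C_1$ works and that $c\in\supp_{r_2}(B)$. Then all but at most $\eta|Z|$ neurons of its block $Z$ are driven at all times $\ge T$.
\end{lemma}

\begin{proof}
The source is balanced, so at least a fraction $r_2p-\eta\ge r_1+2\eta$ of it fires at time $0$. By Lemma~\ref{lem:entry}, all but an $\eta$ fraction of the first bundle on the path is driven at time $1$.

If all but an $\eta$ fraction of a healthy bundle is driven at time $i$, then at least a fraction $3p/4-\eta\ge p/2$ of it fires. By Part 1 of Lemma~\ref{lem:filter}, all but an $\eta$ fraction of the next set on the path is driven at time $i+1$. Other links can only add potential. We reach $Z$ by time $T$, and Lemma~\ref{lem:mono} covers later times.
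\end{proof}

\begin{lemma}
\label{lem:firing}
If every module works with probability at least $1-e^{-Kw}$, then the network satisfies the firing requirement with latency $T$ and error $\delta_0$.
\end{lemma}

\begin{proof}
Call a level $\ell$ concept $c$ \emph{good} if, for every $B$ with $c\in\supp_{r_2}(B)$, all but at most $3\eta m$ of its $\reps$ are driven at all times $\ge T+\ell-1$. This event depends only on the failures of the $\reps$ and helpers belonging to the subtree rooted at $c$. We show by induction on $\ell$ that $c$ is good with probability at least $1-e^{-m}$.

\emph{Base, $\ell=0$:} These concepts are always good.

\emph{Base, $\ell=1$ and $T\ge2$:} The probability that at least $\eta g$ of the modules for $c$ do not work is at most
\[
2^ge^{-Kw\eta g}=(2e^{-2w})^g\le e^{-wg}\le e^{-m}.
\]
Otherwise, by Lemma~\ref{lem:modulefires}, at most $\eta m+\eta gw\le3\eta m$ $\reps$ are not driven.

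\emph{Inductive step, $\ell\ge2$, or $\ell=1$ and $T=1$:} Here $c$ uses a direct link. Suppose that fewer than $\eta k$ children of $c$ are not good, and that the $k$ sets of $\reps$ of the children are balanced. The children are good independently of one another. By the inductive hypothesis and Lemma~\ref{lem:balanced}, our supposition fails with probability at most
\[
2^ke^{-\eta km}+2^ke^{-2\eta^2km}\le e^{-m},
\]
for sufficiently large $k$ and $m$.

Let $c\in\supp_{r_2}(B)$. The children in $\supp_{r_2}(B)$ have at least $(r_2p-\eta)km$ surviving $\reps$. At most $\eta km$ of these belong to children that are not good. At most $3\eta km$ of the rest are not driven at time $T+\ell-2$. By~\eqref{eq:eta}, at least
\[
(r_2p-5\eta)km\ge(r_1+2\eta)km
\]
of them fire at that time. Lemmas~\ref{lem:entry} and~\ref{lem:mono} now show that $c$ is good. This completes the induction.

If $c$ is good and at least $(1-\zeta')pm$ of its $\reps$ survive, then, for every $B$ with $c\in\supp_{r_2}(B)$, at least
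\[
(1-\zeta')pm-3\eta m\ge(1-\zeta)pm=(1-\epsilon)m
\]
$\reps$ fire at the required times. The error probability is at most $e^{-m}+e^{-mp\varphi(\zeta')}$. Both $1$ and $p\varphi(\zeta')$ exceed $p\zeta^2/2$, so each term is at most $\delta_0/2$ for sufficiently large $m$.
\end{proof}

\subsection{Proof of guaranteed non-firing}

\begin{lemma}
\label{lem:nonfiring}
For any choice of modules, the network satisfies the non-firing requirement.
\end{lemma}

\begin{proof}
Fix $B$ and the failures. We use induction on the level of $c\notin\supp_{r_1}(B)$. Level $0$ is immediate. At a higher level, the inductive hypothesis shows that fewer than $r_1k$ children of $c$ ever have a firing rep. If $c$ uses a direct link, Part 1 of Lemma~\ref{lem:entry} finishes the proof.

Otherwise, consider a module for $c$. Let $V$ be one of its bundles or its block, with tolerance $\alpha_V$. We claim that fewer than $\alpha_V|V|$ neurons of $V$ are driven at each time. For the head of the entry link, this is Part 2 of Lemma~\ref{lem:entry}. For the other sets we use induction on time; nothing in them is driven at time $0$. A driven neuron of $V$ receives potential at least $1/3$ from one of at most three filters. By the inductive hypothesis and Part 2 of Lemma~\ref{lem:filter}, each filter supplies this much to fewer than $\alpha_V|V|/3$ neurons. This proves the claim.

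For the block $Z$, we have $\alpha_Z|Z|\le1$. So no neuron of $Z$ is ever driven.
\end{proof}

\subsection{Counting synapses}

\begin{lemma}
\label{lem:count}
Suppose that each module has $O(h\ln k)$ helpers and $O(k+hG)$ synapses, where $1\le G=O(\sqrt k\ln k)$. Then the network fits into layers of size $nm$, even if all helpers and level $1$ $\reps$ are put in one layer, and its cost is $O(k+mG)$. For $2\le T\le\ln k$, the chain module satisfies the hypothesis with $G=Tk^{1/T}$. For $T=1$, there are no helpers and the cost is $O(km)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:params}, $gh=O(m+\ln^2k)$. So a level $1$ concept has $O((m+\ln^2k)\ln k)$ helpers and $\reps$, which is at most $km$ for large $k$. A layer has $nm\ge km|C_1|$ neurons. The $\reps$ at higher levels also fit into their layers.

The modules of one level $1$ concept have
\[
O(gk+ghG)=O(k+m+mG+G\ln^2k)=O(k+mG)
\]
synapses. There are at most $2|C_1|/k$ concepts above level $1$, each using $O(km)$ synapses. They add $O(m)$ to the cost.

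A chain module has fewer than $Th$ helpers. For its entry link, $k/\alpha=O(k+Rh)$, and $\ln(e/\alpha)=O(\ln(eR))$ because $h=O(k)$. So this link has $O(k+Rh)$ synapses. Each of the $T-1$ filters has $O(Rh)$ synapses. Also $TR\le\sqrt k\ln k$. For $T=1$, every concept above level $0$ uses one direct link.
\end{proof}

\section{Recognition in Sparse Networks with Lateral Edges}
\label{sec:lat}

A chain module is lost if any one of its bundles is lost, so all of its bundles must have full width. Lateral edges allow routes of different lengths to end at the same neurons. The loss of a bundle can then cause only a delay. We use this to make the bundles of high in-degree much narrower.

\subsection{Parameters}

We keep the parameters of Section~\ref{sec:ff}, and add:
\begin{itemize}
\item $d=(\ln k)/T$, so that $k^{1/T}=e^d$. Throughout this section, $34\le d\le T$.
\item $\rho=\lceil d\rceil+34$. Each segment of the module reduces the tolerance by a factor $e^\rho$.
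\item $L=\lceil(\ln k)/\rho\rceil$, the number of segments.
\end{itemize}
We have $(\ln k)/\rho\le Td/(d+34)=T-34T/(d+34)$. Since $34\le d\le T$, it follows that
\begin{equation}
\label{eq:slack}
L\le T-\frac{17T}{d}+1\le T,\qquad\rho\le3d,\qquad d^2\le\ln k.
\end{equation}
Thus a route that takes one step per segment leaves about $17T/d$ steps for detours.

\subsection{The representation of concept hierarchy $\mathcal C$}
\label{sec:rep-lat}

We use the network of Section~\ref{sec:rep} with a different module. The $\reps$ of level $\ell$ concepts now lie in layer $\ell$, as in~\cite{L24}, and all helpers lie in layer $1$. Entry links and direct links consist of forward edges. Filters consist of lateral edges.

The \emph{three-track module} has \emph{stations} $0,\dots,L$. Station $j$ consists of an express bundle $E_j$, a middle bundle $M_j$, and a slow bundle $S_j$, all with tolerance $\alpha_0e^{-\rho j}$. For $1\le j\le L$, \emph{segment} $j$ joins station $j-1$ to station $j$ by one path of filters on each track, as follows.
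\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Track & Size of each bundle & Filters per segment & Ratio of each filter\\ \hline
Express, $E_{j-1}$ to $E_j$ & $\lceil hd/T\rceil$ & $1$ & $e^{\rho}$\\
Middle, $M_{j-1}$ to $M_j$ & $\lceil hd^2/T\rceil$ & $2$ & $e^{\rho/2}$\\
Slow, $S_{j-1}$ to $S_j$ & $h$ & $\rho$ & $e$
\end{tabular}
\end{center}
The middle and slow paths pass through new intermediate bundles, whose tolerances are determined by the ratios.

At each station, we join every ordered pair of distinct bundles by a filter of ratio $1$, called a \emph{transfer}, except that we omit the two transfers into $S_0$. The entry link goes from $U$ to $S_0$. A final filter of ratio $1$ goes from $S_L$ to $Z$.

Every bundle has at most three incoming links, and $S_0$ has only the entry link. The tolerance of $Z$ is $\alpha_0e^{-\rho L}\le1/k\le1/w$. So this is a module in the sense of Definition~\ref{def:module}.

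\subsection{The main theorem}

\begin{theorem}
\label{thm:lat}
Assume standard parameters, and suppose that $d=(\ln k)/T$ satisfies $34\le d\le T$. The network of Section~\ref{sec:rep-lat} fits into layers of size $nm$, and $(r_1,r_2)$-recognizes $\mathcal C$ with latency $T$ and error $\delta_0$. Its cost is $O(k+m\ln k+mde^d)$.
\end{theorem}

\subsection{Survival lemma}

\begin{lemma}
\label{lem:trackworks}
A three-track module works with probability at least $1-e^{-Kw}$.
\end{lemma}

\begin{proof}
Each track has at most $\rho L+1\le3\ln k+1\le k$ bundles. Let $x_1$ and $x_2$ be the numbers of unhealthy bundles on the express and middle tracks. Apply Lemma~\ref{lem:healthy} to the three tracks, with $y=T/d$, $y=T/d^2$ and $y=1$ respectively, and apply Lemma~\ref{lem:balanced} to the source. With probability at least $1-e^{-Kw}$, the source is balanced, all slow bundles are healthy, and
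\[
x_1<T/d,\qquad x_2<T/d^2.
\]
We show that the module then has a short enough path of healthy bundles.

Cross each segment on the express track if both of its express bundles are healthy. Otherwise, cross it on the middle track if its three middle bundles are healthy. Otherwise, use the slow track. Start with the entry link into $S_0$, finish with the filter from $S_L$ to $Z$, and use one transfer wherever the track changes. This path uses only healthy bundles, and it needs no transfer into $S_0$.

A bundle belongs to at most two segments. So at most $2x_1$ segments are crossed off the express track, and at most $2x_2$ are crossed on the slow track. The segments therefore contribute at most $L+2x_1+2\rho x_2$ links. A transfer at a station other than $0$ or $L$ is adjacent to a segment crossed off the express track, so there are at most $2+4x_1$ transfers. Adding the first and last links and using~\eqref{eq:slack}, the length of the path is at most
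\[
L+4+6x_1+2\rho x_2\ \le\ T-\frac{17T}d+5+\frac{6T}d+\frac{6T}d\ =\ T-\frac{5T}d+5\ \le\ T.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lat}]
Guaranteed firing follows from Lemmas~\ref{lem:trackworks} and~\ref{lem:firing}. Guaranteed non-firing follows from Lemma~\ref{lem:nonfiring}. It remains to count.

Since $h\ge T$, express bundles have size at most $2hd/T$, and middle bundles have size at most $2hd^2/T$. Lemmas~\ref{lem:entry} and~\ref{lem:filter}, with~\eqref{eq:slack}, give the following numbers of synapses in one module.
\begin{itemize}
\item Express track: $O(Le^\rho\cdot hd/T)=O(hde^d)$.
\item Middle track: $O(Le^{\rho/2}\cdot hd^2/T)=O(hd^2e^{d/2})=O(hde^d)$.
\item Slow track: $O(L\rho h)=O(h\ln k)$.
\item Transfers: $O(h(d+d^2+T))=O(h\ln k)$.
\item First and last links: $O(k+h)$.
\end{itemize}
The module has $O(h(d+d^2+L\rho))=O(h\ln k)$ helpers. Now apply Lemma~\ref{lem:count} with $G=\ln k+de^d$, which is $O(\sqrt k\ln k)$ because $d\le\sqrt{\ln k}$.
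\end{proof}

\section{Combining the Bounds}
\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.} With error $\delta_0$, we have $f=mp\zeta^2/(2\ln(1/q))=\Theta(m)$. Also $t\ge r_1k$, so $t^{1/T}\ge r_1k^{1/T}$, and $\ln t\ge(\ln k)/2$ for large $k$. Part 1 of Theorem~\ref{thm:lower} gives $\Omega(k+m\ln k)$ for every $T$.

Let $T\le\ln k$ and $d=(\ln k)/T$. If $d\le4$, both claimed expressions are $O(k+m\ln k)$, and we are done. If $d>4$, then $(\ln t)/T-1\ge d/2-1\ge d/4>0$. Parts 2 and 3 of Theorem~\ref{thm:lower} give the remaining terms.

\emph{Upper bounds.} For $T\le\ln k$, Theorem~\ref{thm:ff} gives the bound on $\Wff(T)$. It also gives the bound on $\Wlat(T)$ in two cases: when $d>T$, since then $\min\{T,d\}=T$, and when $d<34$, since then $Tk^{1/T}=O(\ln k)$. Theorem~\ref{thm:lat} covers $34\le d\le T$. For $T>\ln k$, use the feed-forward network with latency $\lfloor\ln k\rfloor$.
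\end{proof}

The same lower bounds hold with the weaker level $1$ error bound $(k+1)\delta_0$ of~\cite{L24}, provided that $m$ is a sufficiently large multiple of $\ln k$, since then $f$ is still $\Theta(m)$.

We can now say how much lateral edges are worth.

\begin{corollary}
\label{cor:ratio}
Assume standard parameters, $m\ge k$, and $1\le T\le\ln k$. With $d=(\ln k)/T$,
\[
\frac{\Wff(T)}{\Wlat(T)}=\Theta\left(\min\left\{\frac{e^d}{d},\ \max\left\{1,\frac{\ln k}{d^2}\right\}\right\}\right).
\]
The maximum of this ratio over $T$ is $\Theta(\ln k/(\ln\ln k)^2)$. For $m<k$, both expressions remain upper bounds.
\end{corollary}

\begin{proof}
For $m\ge k$, Theorem~\ref{thm:main} shows that the ratio has order $Te^d/(Td+e^d\min\{T,d\})$. This is the stated expression, because $T/d=(\ln k)/d^2$. If $d\le\frac12\ln\ln k$, the first term of the minimum is at most $\sqrt{\ln k}$. Otherwise, the second is $O(\ln k/(\ln\ln k)^2)$. This order is attained at $T=\lfloor\ln k/\ln\ln k\rfloor$. The last claim follows from $(k+x)/(k+y)\le\max\{1,x/y\}$ for $x,y>0$.
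\end{proof}

When time is unrestricted, we can also separate the roles of the number of $\reps$ and the error probability.

\begin{corollary}
\label{cor:delta}
Assume standard parameters and $\delta_0\le\delta\le1/2$. The least cost of $(r_1,r_2)$-recognizing $\mathcal C$ with error $\delta$ and unrestricted latency is
\[
\Theta\bigl(k+m+\ln(1/\delta)\ln k\bigr),
\]
with or without lateral edges.
\end{corollary}

\begin{proof}
The lower bound is Part 1 of Theorem~\ref{thm:lower}. For the upper bound, let $\zeta_1=\min\{\zeta,1/2\}$, which also satisfies the gap condition. Choose $m'=O(\ln(1/\delta))$ large enough that Theorem~\ref{thm:main} applies with $m'$ and $\zeta_1$, and that $\exp(-m'p\zeta_1^2/2)\le\delta/2$. If $m'\ge m/2$, then Theorem~\ref{thm:main} for $m$ and $\zeta$ already suffices.

Otherwise, build the feed-forward network for $m'$ and $\zeta_1$ with cost $O(k+m'\ln k)$, using $m'$ of the $\reps$ of each level $0$ concept. For each concept $c$ above level $0$, regard its $m'$ $\reps$ in that network as helpers. Join them by a filter with parameter $\alpha_0$ and ratio $1$ to $m$ new neurons in the next layer, which become $\reps(c)$. This adds $O(m)$ to the cost. There is room, since $nm'+m|C_1|\le nm$.

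If none of these $m'$ helpers fires, then no rep of $c$ fires. With probability at least $1-\delta/2$, at least $pm'/2$ of them eventually fire for every $B$ with $c\in\supp_{r_2}(B)$, and then all but $\eta m$ $\reps$ are driven. As at the end of the proof of Lemma~\ref{lem:firing}, enough $\reps$ survive except with probability $\delta_0/2\le\delta/2$. The same survival bound handles level $0$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

\paragraph{Summary:}
For excitatory networks that start silent, and with the standard parameters, we have determined the connectivity needed for Lynch's recognition problem at every latency, up to constant factors. The $\Theta(km^2)$ synapses per concept of~\cite{L24} can be reduced to $\Theta(km)$ without helpers, and to $\Theta(k+m\ln k)$ with helpers and $\ln k$ extra steps. Lateral edges give only a constant factor at either extreme. In between, they can save a factor as large as $\Theta(\ln k/(\ln\ln k)^2)$.

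\paragraph{Discussion:}
The dependence on time comes from the strict non-firing requirement. Suppose that $\lmax=1$ and that we allowed an $\eta$ fraction of the $\reps$ of an unsupported concept to fire. Then entry links with parameter $\eta$, from the sources straight to the blocks, would give cost $O(k+m)$ in one step. Without failures, one neuron with $k$ synapses, copied to $m$ $\reps$, would give cost $O(k+m)$ in two steps. The term $m\ln k$ arises when we ask for both tolerance of failures and complete silence.

The lateral edges of~\cite{L24} supply potential that is missing from forward edges. Part 4 of Theorem~\ref{thm:lower} shows that this use cannot bring the cost below $\Omega(km)$. Our lateral edges instead let the network take longer when more of it has failed.

\paragraph{Future work:}
Our lower bounds rely on monotonicity. It remains to determine whether inhibitory edges, or activity in the initial state, can remove the factor $\ln k$. We have also treated the gap between $r_1$ and $r_2p$ as a constant, and it would be useful to know the exact dependence on it. Finally, we have not considered learning. The links are random graphs, which suggests asking whether a Hebbian rule can produce representations of comparable cost in a randomly wired network.

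\appendix

\section{Chernoff and Hoeffding bounds}
\label{app:prob}

Let $X$ be a sum of at most $N$ independent random variables with values in $\{0,1\}$, and let $\mu$ be its mean. The Chernoff bound~\cite[Chapter 4]{MU05} states that, for $0<x<1$,
\[
\Pr[X\le(1-x)\mu]\le e^{-\mu\varphi(x)},\qquad\text{where}\quad
\varphi(x)=x+(1-x)\ln(1-x)=\sum_{j\ge2}\frac{x^j}{j(j-1)}>\frac{x^2}2.
\]
Hoeffding's inequality~\cite{H63} states that, for $x>0$, each of $\Pr[X\le\mu-xN]$ and $\Pr[X\ge\mu+xN]$ is at most $e^{-2x^2N}$.

\end{document}
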